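# Causal discovery of pure measurement models on unknown measurement scales: an exact condition under two pure children and regular noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent causal variables are studied through their measurements, and the measurements are often recorded on arbitrary scales. Xie et al. (2023) gave sufficient conditions for identifying a linear pure measurement model when each latent variable has two pure children and the scales are known. In this paper, we give a necessary and sufficient condition and show that the scales need not be known. We consider connected linear acyclic models with two pure children per latent variable, under a weak faithfulness assumption. No moments are required.

We first show that, with known scales, arbitrary non-degenerate noise and at least five measured variables, exactly $2^q$ pure measurement models fit the distribution. Here $q$ counts the pairs of measured variables that meet an explicit condition. We then let each measured variable pass through an unknown strictly monotone map. We assume that each noise law is *regular*: it has no atoms, its support is an interval, and its characteristic function does not vanish on any interval. We prove that the maps are identified up to affine changes, so the same count holds when only the copula is known. If the noise laws also have positive densities on the whole line, the maps may be any one-to-one Borel functions. All results concern the population distribution.

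## 1. Introduction

Causal discovery seeks causal relations in observational data [1]. In psychology, economics and social science, the relations of interest usually hold among latent variables, which are seen only through test scores or questionnaire responses. The standard framework has two steps. One first finds a pure measurement model, which gives the number of latent variables and the pure children of each. One then learns the structure among the latent variables [2]. A mistake in the first step is inherited by the second.

Earlier work on the first step falls into two categories. The first assumes that the recorded variables are linear in the latent ones. Tetrad methods need three pure children per latent variable [2,3]. The Triad and GIN methods need two, together with non-Gaussian noise and no edges among measured variables [4,5]. Xie et al. [6], our starting point, allow such edges. They obtain a set of candidate models from second-order statistics, a unique model under non-Gaussianity, and sufficient conditions for other noise distributions. Li, Zhang and Liu [7] relax the graphical assumptions and require non-Gaussianity of only some variables. Chen et al. [8] give an exact condition for the second step. When all noise terms are non-Gaussian, much more general graphs can be treated [9–11].

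The second category allows nonlinear recording. Copula methods assume a Gaussian or elliptical copula [12,13]. The Hessian rank constraint [14] is exact when the conditional scores are affine in the latent variables; for a measurement $f(\lambda L+\varepsilon)$, this means that $\varepsilon$ is Gaussian. The generalized tetrad constraint [15] is only a necessary condition. Nonparametric measurement-error theory [16] takes the measurement structure as given. Linear factor models seen through monotone maps go back to Kruskal and Shepard [17] and are also known as factor copulas [18]. The identifiability results for post-nonlinear models in [19–21] concern noise-free mixtures or systems without latent confounders.

These results do not identify the pure measurement model when both the noise laws and the scales are unknown. The difficulty appears already in a small case.

**Example 1.** Let $X_i=L+\varepsilon_i$ for $i=1,\dots,4$, with all terms independent and standard normal. Record $Y=(e^{X_1},e^{X_2},X_3,X_4)$. The covariances of $Y$ satisfy
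$$\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23}=e^2,\qquad \sigma_{12}\sigma_{34}=e^2(e-1).$$
This is the tetrad pattern of two latent variables, although there is only one.

We keep the two-pure-children assumption of [6], which is stronger than the graphical assumptions of [7,9–11]. For connected models satisfying it and a weak faithfulness assumption, our contributions are as follows.

1. With known scales, arbitrary noise and at least five measured variables, we determine exactly which pure measurement models fit the distribution (Theorem 1).
2. With regular noise, we prove that unknown monotone scales are identified up to affine maps (Theorem 2). The graph is unknown, and no Gaussian component, non-Gaussianity, smoothness or moment is assumed. With positive noise densities, monotonicity can be dropped.
3. We deduce an exact identifiability condition on unknown scales, again for regular noise and at least five measured variables (Theorem 3). If the noise is also non-Gaussian, the whole graph is identified (Corollary 1).
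4. We show that the scales can be unidentifiable under lattice noise, and that the pure measurement model can be unidentifiable from binary recordings.

Proofs are given in the Appendix.

## 2. Notation and Graph Terminology

Let $G$ be a DAG on $\mathbf V=\mathbf L\cup\mathbf X$, where $\mathbf L$ is latent and $\mathbf X=(X_1,\dots,X_p)$ is measured. We often name a measured variable by its index. Causal orders list the latent variables first.

**Definition 1 (Linear latent variable model, after [2]).** Each variable satisfies
$$V=\sum_{U\in \mathrm{Pa}(V)}b_{VU}\,U+\varepsilon_V,$$
with nonzero coefficients and independent non-degenerate noise terms. No measured variable is a parent of a latent variable, and every measured variable has a latent parent.

Measured variables may have several latent parents and may cause one another. A *linear form* is a linear combination of noise terms. A noise term *occurs* in it if its coefficient is nonzero. Solving the equations of the measured variables gives
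$$X_i=m_i^\top \mathbf L+\eta_i, \tag{1}$$
where $\eta_i$ is a linear form in the noise terms of $X_i$ and its measured ancestors.

**Definition 2 (Pure measurement model).** A measured variable is a *pure child* of $L$ if $L$ is its only neighbor. The *pure measurement model* is the family of sets $\{i: X_i\text{ is a pure child of }L\}$, $L\in\mathbf L$.

**Definition 3 (Cluster pair).** A pair $\{a,b\}$ is a *cluster pair* if its members have the same single latent parent and no measured neighbor outside the pair. Its *type* is *impure* if $a$ and $b$ are adjacent, and *pure* otherwise.

**Assumption 1 [Two Pure Children].** Every latent variable has at least two pure children.

**Assumption 2 [Faithfulness].** (i) Every $m_i$ is nonzero. (ii) If a nontrivial linear combination of $X_a$ and $X_b$ is independent of the vector of all other measured variables, then $\{a,b\}$ is a cluster pair.

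Under Assumption 1, Assumption 2 holds for almost all coefficients, whatever the noise laws. With finite variances, part (ii) follows from the usual rank faithfulness (Appendix A).

From now on, a *model* satisfies Definition 1 and Assumptions 1 and 2, has a connected graph, and has $p\ge3$. A disconnected graph can be treated one component at a time, by Proposition 1(a).

**Definition 4 (Regular law).** A law on $\mathbb R$ is *regular* if it has no atoms, its support is an interval, and its characteristic function is nonzero on a dense set.

Gaussian, uniform, Laplace, gamma, Student and Cauchy laws are regular.

We observe the law of $\mathbf Y=(f_1(X_1),\dots,f_p(X_p))$ in one of three settings.

| Setting | Maps $f_i$ | Admissible noise laws |
|---|---|---|
| S0 | identity | all non-degenerate laws |
| S1 | unknown, strictly monotone on the interior of the support of $X_i$ | regular laws |
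| S2 | unknown, one-to-one and Borel | regular laws with an almost everywhere positive density |

**Definition 5 (Identifiability).** Fix a setting. Two models with admissible noise are *equivalent* if they give the same law of $\mathbf Y$ for some allowed maps. Their graphs and numbers of latent variables may differ. The *candidates* of a model are the pure measurement models of all models equivalent to it. Its pure measurement model is *identifiable* if there is only one candidate.

## 3. Identifiability with Known Measurement Scales

In this section we compare models with the same law of $\mathbf X$. The noise laws may be those of any one setting. There are two questions.

- **P1.** Which groups of measured variables does the law determine?
- **P2.** When does it fail to determine whether such a group is pure?

Proposition 1 answers P1. Propositions 2 and 3 answer P2.

**Proposition 1.**

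(a) Under Definition 1 and Assumption 1, $G$ is connected if and only if $\mathbf X$ cannot be split into two independent nonempty groups.

(b) In a model, $\{a,b\}$ is a cluster pair if and only if some nontrivial combination of $X_a$ and $X_b$ is independent of the other measured variables. This combination is unique up to a factor.

Merging overlapping cluster pairs gives disjoint sets, which we call *blocks*. A block is either the set of all pure children of a latent variable or an impure pair. The law determines the blocks, so only the types of two-element blocks remain in question. This obstruction, and the use of non-Gaussian noise to remove it, are known from [6,7]. The next definition says exactly when it is present.

**Definition 6 (Ambiguous pair).**

(a) Consider an impure pair
$$X_a=\lambda_aK+\varepsilon_a,\qquad X_b=\lambda_bK+\gamma X_a+\varepsilon_b .$$
It is *ambiguous* if all of the following hold:

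- $\varepsilon_a$ is Gaussian;
- $\tau=\gamma\lambda_b\operatorname{Var}(\varepsilon_a)/\lambda_a$ is positive;
- the law of $\varepsilon_b$ is the convolution of $N(0,\tau)$ with an admissible law.

(b) A pure pair $\{a,b\}$ with parent $K$ is *ambiguous* if all of the following hold:

- at least one of $\varepsilon_a,\varepsilon_b$ is Gaussian;
- $K$ has no other measured child;
- for some latent $J\ne K$ and some $c\neq0$, the variable $K-cJ$ is Gaussian and independent of $\mathbf L\setminus\{K\}$.

**Proposition 2.** Let $M$ and $M'$ have the same law of $\mathbf X$. Suppose that a cluster pair $\{a,b\}$ is impure in $M$, with $a\to b$, and pure in $M'$. Then the noise term of $a$ is Gaussian in both models. If $p\ge5$, the pair is ambiguous in both models.

**Proposition 3.** If a pair is ambiguous in $M$, then some model with admissible noise and the same law of $\mathbf X$ gives this pair the other type and keeps the types of all other blocks.

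**Theorem 1 (Exact set of candidates).** Let $M$ be a model with admissible noise, $p\ge5$ and $q$ ambiguous pairs. The models with admissible noise and the same law of $\mathbf X$ have exactly $2^q$ pure measurement models. These are obtained by choosing the type of each ambiguous pair freely.

**Example 2.** Let one latent variable have three pure children and an impure pair $a\to b$, with $\lambda_a=\lambda_b=1$. Let every noise term other than $\varepsilon_b$ be standard normal.

- If $\gamma=1/2$ and $\varepsilon_b$ is Gaussian, there are two candidates when $\operatorname{Var}(\varepsilon_b)>1/2$, and one otherwise.
- If $\gamma=1/2$ and $\varepsilon_b$ is uniform, there is one candidate.
- If $\gamma=-1/2$, there is one candidate for every $\varepsilon_b$.

The structural tetrad constraints are the same in all these cases. Thus even a fully Gaussian model can be identifiable when those constraints leave two candidates.

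The count in Theorem 1 can fail for $p=4$. A Gaussian model with two latent variables then has $q=2$, but its two pairs cannot both be impure.

## 4. Identifiability with Unknown Measurement Scales

Let $M$ and $M'$ be equivalent in S1 or S2. Primes refer to $M'$. The maps $h_i=f_i'^{-1}\circ f_i$ are defined almost surely and are one-to-one, and
$$\mathbf X'\overset{d}{=}(h_1(X_1),\dots,h_p(X_p)). \tag{2}$$
We want to show that each $h_i$ is affine, which always means almost surely affine. We cannot assume that the two models have the same clusters, because the criterion in Proposition 1(b) depends on the scales. We therefore recover scales and clusters together, using two tools.

The first tool handles a latent variable whose own noise is visible outside a pair of its pure children. It builds on Kotlarski's functional equation [22] and on the use of completeness in measurement-error models [16].

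**Proposition 4.** Let $a,b$ be pure children of $K$ in $M$, and let $W$ be a set of other measured variables. Assume the following.

1. In $M$, for some causal order, $W$ contains a pure child of every latent variable preceding $K$. It also contains a variable in which $\varepsilon_K$ occurs.
2. In $M'$, we have $X'_a=c_a(Z+\xi)$ and $X'_b=c_b(Z+\zeta)$. Here $c_ac_b\ne0$, the variables $Z,\xi,\zeta$ are linear forms, and $(\xi,\zeta)$ is independent of $(Z,X'_W)$.

Then $h_a$ and $h_b$ are affine.

The second tool passes from scales already recovered to a new one. As in GIN [5], one pure child stands in for a latent variable and another serves as an instrument. Let $\mathbf L^*$ be a set of latent variables of $M$ that is closed under taking parents. Then
$$X_i=n_i^\top\mathbf L^*+\rho_i, \tag{3}$$
where $\rho_i$ is a nonzero linear form in the noise terms of variables outside $\mathbf L^*$.

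**Proposition 5.** Suppose that $n_i\ne0$ and that $h_x$ is affine for every $x$ in a set $A$. Let $W_0$ be disjoint from $A\cup\{i\}$ and consist of one pure child in $M$ of each member of $\mathbf L^*$. Suppose that in $M'$
$$X'_i=Z+\xi,\qquad \sum_{x\in A}c_xX'_x=Z+\zeta,$$
where $Z,\xi,\zeta$ are linear forms and each of $\xi,\zeta$ is independent of $(Z,X'_{W_0})$. Then $h_i$ is affine.

An induction along a causal order shows that one of these tools always applies.

**Theorem 2 (Identifiability of the scales).** If two models are equivalent in S1 or S2, then every $h_i$ is affine. Hence their measured vectors have the same law up to a shift and a nonzero rescaling of each coordinate.

Combining this with Theorem 1 gives our main result.

**Theorem 3 (Exact identifiability condition).** In each of S0, S1 and S2, a model with admissible noise, $p\ge5$ and $q$ ambiguous pairs has exactly the $2^q$ candidates described in Theorem 1. Its pure measurement model is identifiable if and only if it has no ambiguous pair.

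**Corollary 1.** In each setting, let $M$ be a model with $p\ge3$ whose noise terms are admissible and non-Gaussian. Every equivalent model has the same graph as $M$, up to the names of the latent variables. This holds even though the competing model is allowed Gaussian noise.

In S0, the identification of the pure measurement model in Corollary 1 is the non-Gaussian result of [6]. In S1, the corollary says that the copula determines the number of latent variables and every directed edge.

## 5. Non-Identifiability with Discrete Noise or Discrete Recordings

The conclusion of Theorem 2 does not extend to all noise laws.

**Example 3.** Let $X_i=L+\varepsilon_i$, with $L$ Gaussian and each $\varepsilon_i$ Bernoulli. The map $h(x)=x+\sin(2\pi x)/10$ is strictly increasing and not affine. Yet $h(X_i)=h(L)+\varepsilon_i$ is again a linear model.

Nor can the one-to-one maps in Theorem 3 be replaced by thresholds.

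**Proposition 6.** Take any partition of $\{1,\dots,p\}$, $p\ge3$, into sets of size at least two. There are two models with regular non-Gaussian noise and the same law of $(\mathbf 1\{X_i>0\})_{i\le p}$. One has this partition as its pure measurement model, and the other has a single latent variable.

## 6. A Procedure for Listing Pure Measurement Models

**Algorithm 1.** The input is the law of $\mathbf Y$ from a model with $p\ge5$ in one of the three settings.

1. Find any one model and allowed maps that reproduce this law.
2. Read off its blocks and mark its ambiguous pairs.
3. For each choice of types for the marked pairs, output the family of pure blocks.

By Theorem 3, the output is exactly the set of candidates, whichever fit is found in Step 1. The procedure is stated at the population level, and we do not give an efficient implementation of Step 1.

## 7. Conclusion and Further Research

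We studied connected linear latent variable models with two pure children per latent variable, under Assumption 2. For at least five measured variables, we found all pure measurement models compatible with a distribution. With regular noise, the same characterization holds when each variable is recorded on an unknown monotone scale.

We have not constructed a finite-sample estimator, and we have not listed the candidates for $p=4$ when some noise terms are Gaussian. We also do not know whether the condition on characteristic functions can be removed from Theorem 2.

## Appendix A. Preliminaries

We use the following classical facts [23]. None needs moments.

- **Cramér's theorem.** If a sum of independent non-degenerate variables is Gaussian, then each summand is Gaussian.
- **Darmois–Skitovich theorem.** A noise term that occurs in two independent linear forms is Gaussian.
- **Column theorem** ([23, Chapter 10]; see also [24]). Let $A\varepsilon\overset d=A'\varepsilon'$. Suppose that each vector has independent non-degenerate coordinates, and that each matrix has nonzero, pairwise non-proportional columns. If column $j$ of $A$ is proportional to no column of $A'$, then $\varepsilon_j$ is Gaussian.

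Within a model, define an inner product on linear forms by
$$\Big\langle \sum u_j\varepsilon_j,\ \sum v_j\varepsilon_j\Big\rangle=\sum w_ju_jv_j,$$
where $w_j=\operatorname{Var}(\varepsilon_j)$ if $\varepsilon_j$ is Gaussian and $w_j=1$ otherwise.

**Lemma 1.** Two finite families of linear forms are independent if and only if, for each $U$ in the first and $V$ in the second, no non-Gaussian noise term occurs in both and $\langle U,V\rangle=0$.

*Proof.* If $U$ and $V$ share only Gaussian terms, their joint characteristic function is the product of the marginal ones times $e^{-st\langle U,V\rangle}$. With the Darmois–Skitovich theorem, this proves the claim for single forms. The condition passes to linear combinations, so it also factorizes the joint characteristic function of two families. ∎

In particular, the linear forms independent of a given family form a vector space.

**Genericity of Assumption 2.** Each $m_i$ is a nonzero polynomial in the coefficients, because $X_i$ has a latent parent. Now suppose that $\{a,b\}$ is not a cluster pair. Up to exchanging $a$ and $b$, Assumption 1 gives two vertex-disjoint paths of one of these kinds:

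- $a\leftarrow L_1\to x$ and $b\leftarrow L_2\to y$;
- an edge between $a$ and a measured variable $x$, and $b\leftarrow L\to y$.

The determinant of the inner products of $(X_a,X_b)$ with $(X_x,X_y)$ is a nonzero polynomial, as one sees by setting all other coefficients to zero. By Lemma 1, it vanishes if Assumption 2(ii) fails at $\{a,b\}$. With finite variances, the same argument applies to covariances, so a failure of (ii) violates rank faithfulness.

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 1

(a) A disconnected graph clearly gives an independent split. Conversely, suppose that $\mathbf X$ splits into two independent, hence orthogonal, groups.

Two pure children of one latent variable are not orthogonal, so they lie in the same group. Put their parent in that group too. The noise of a pure child occurs in no other variable, so the two enlarged groups are still orthogonal.

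Now $V-\varepsilon_V$ is the orthogonal projection of $V$ on the span of its predecessors, and these are linearly independent. The projection therefore involves only the group of $V$. So no edge joins the groups.

(b) For a cluster pair with parent $K$, equation (1) reads $X_a=\kappa_aK+\eta_a$ and $X_b=\kappa_bK+\eta_b$, with $\kappa_a\kappa_b\ne0$. Then $X_a/\kappa_a-X_b/\kappa_b$ is independent of the other measured variables. The converse is Assumption 2(ii).

If two non-proportional combinations had this property, Lemma 1 would make $(X_a,X_b)$ independent of the rest. This contradicts (a). ∎

### B.2. Proof of Proposition 2

Let $K$ and $K'$ be the parents of the pair in $M$ and $M'$. Put $\kappa=\lambda_b+\gamma\lambda_a\neq0$ and $\theta=\gamma\lambda_a/\kappa$, so that $\theta\notin\{0,1\}$. Divide $X_a$ by $\lambda_a$ and $X_b$ by $\kappa$. By Proposition 1(b), after rescaling $K'$ we have
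$$
\begin{aligned}
M:&\quad X_a=K+e_a, & X_b&=K+\theta e_a+e_b,\\
M':&\quad X_a=K'+e'_a, & X_b&=K'+e'_b .
\end{aligned} \tag{4}
$$
The $e$'s are rescaled noise terms. Note that $\tau=\kappa^2\theta(1-\theta)\operatorname{Var}(e_a)$ when $e_a$ is Gaussian. So Definition 6(a) says that $e_a$ is Gaussian with some variance $\sigma^2$, that $0<\theta<1$, and that $e_b$ is distributed as an admissible variable plus an independent $N(0,\theta(1-\theta)\sigma^2)$ variable.

**Step 1: the noise of $a$.** The columns in (4) are $(1,1),(1,\theta),(0,1)$ in $M$ and $(1,1),(1,0),(0,1)$ in $M'$. By the column theorem, $e_a$ and $e'_a$ are Gaussian. This proves the first claim. From now on assume $p\ge5$, and put $\sigma^2=\operatorname{Var}(e_a)$.

**Step 2: the pure children of $K$ stay pure.** Take two pure children $x,y$ of $K$ in $M$, rescaled so that $X_x=K+e_x$ and $X_y=K+e_y$. Let $S$ be the nonempty set of measured variables other than $a,b,x,y$. By Proposition 1(b), $\{x,y\}$ is a cluster pair in $M'$, with some parent $J$, and
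$$X_x=cJ+\eta'_x,\qquad X_y=cJ+\eta'_y,\qquad c\ne0 .$$
Put $N=K'-cJ$.

In $M$, the difference $X_a-X_x=e_a-e_x$ is independent of $(X_y,X_S)$. In $M'$, this difference equals $N+e'_a-\eta'_x$. No noise term of $e'_a-\eta'_x$ occurs in $X_S$. Lemma 1, applied in $M'$, gives
$$N\text{ is independent of }X_S,\qquad c\langle N,J\rangle=\langle\eta'_x,\eta'_y\rangle. \tag{5}$$

Suppose that $\{x,y\}$ is impure in $M'$. Then $\langle\eta'_x,\eta'_y\rangle\ne0$, so $\langle N,J\rangle\ne0$.

- If $J\ne K'$, then $J$ has a pure child in $S$. So (5) gives $\langle N,J\rangle=0$, a contradiction.
- If $J=K'$, then $N$ is a nonzero multiple of $K'$. So $K'$, and hence $(X_a,X_b,X_x,X_y)$, is independent of $X_S$. This contradicts Proposition 1(a).

Thus $\{x,y\}$ is pure in $M'$. Also $J\ne K'$, since $\{a,x\}$ is not a cluster pair.

**Step 3: the position of $K'$.** Now $e'_a-\eta'_x$ shares no noise term with $X_y$ either. Hence $N$ is independent of $(X_y,X_S)$. This vector contains a pure child of every latent variable of $M'$ other than $K'$. By Lemma 1, $N$ is independent of the vector of those latent variables.

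Suppose that $K'$ has a child in $S$, and let $r$ be the earliest one, with edge coefficient $\lambda\ne0$. Then $X_r-\lambda K'$ is a combination of other latent variables and of noise terms of measured variables. So
$$\langle N,X_r\rangle=\lambda\langle N,K'\rangle=\lambda\langle N,N\rangle\ne0,$$
contrary to (5). Therefore $a$ and $b$ are the only measured children of $K'$.

**Step 4: the Gaussian parts.** The vector $(X_a-X_x,\ X_b-X_y)$ has the two representations
$$e_a(1,\theta)-e_x(1,0)+(e_b-e_y)(0,1),$$
$$N(1,1)+(e'_a-\eta'_x)(1,0)+(e'_b-\eta'_y)(0,1).$$
By the column theorem, $N$ is Gaussian. So the pair is ambiguous in $M'$.

Near the origin, the logarithm of the characteristic function of this vector is a function of $s$, plus a function of $t$, plus a multiple of $st$. Comparing the multiples gives $\theta\sigma^2=\operatorname{Var}(N)>0$. The same comparison for $(X_a-X_x,\ X_a-X_b)$ gives $(1-\theta)\sigma^2=\operatorname{Var}(e'_a)>0$. Hence $0<\theta<1$.

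Finally, the two expressions for $X_b-X_a$ give $e_b-(1-\theta)e_a\overset d=e'_b-e'_a$. Write $\phi_U$ for the characteristic function of $U$. Dividing by a Gaussian factor, we obtain
$$\phi_{e_b}(t)=\phi_{e'_b}(t)\exp\{\mathrm i\mu t-\theta(1-\theta)\sigma^2t^2/2\}$$
for some real $\mu$. Since $e'_b+\mu$ is admissible, the pair is ambiguous in $M$. ∎

### B.3. Proof of Proposition 3

**From impure to pure.** Use the notation of (4). Write $e_b\overset d=g+e^*$, where $g\sim N(0,\theta(1-\theta)\sigma^2)$ and $e^*$ is admissible and independent of $g$. Take new independent variables $N\sim N(0,\theta\sigma^2)$ and $e'_a\sim N(0,(1-\theta)\sigma^2)$.

The Gaussian vectors $(e_a,\theta e_a+g)$ and $(N+e'_a,N)$ have the same covariance matrix. So we may add a latent variable $K'=K+N$ and set
$$X_a=K'+e'_a,\qquad X_b=K'+e^*.$$
After shifting these two noise terms to match the means of the Gaussian vectors, the law of $\mathbf X$ is unchanged.

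**From pure to impure.** Rescale so that $X_a=K+e_a$ and $X_b=K+e_b$, with $e_a$ Gaussian. Put
$$N=K-cJ,\qquad \tilde e_a=N+e_a,\qquad \theta=\frac{\operatorname{Var}N}{\operatorname{Var}\tilde e_a}\in(0,1),\qquad \tilde e_b=e_b+N-\theta\tilde e_a .$$
The variables $\tilde e_a$ and $\tilde e_b$ are admissible and independent. They are also jointly independent of the other latent variables and the other measurement noises. We have
$$X_a=cJ+\tilde e_a,\qquad X_b=(1-\theta)cJ+\theta X_a+\tilde e_b .$$

It remains to remove $K$ from the latent equations. Let $H$ be $K$ or a latent child of $K$. Substituting $K=cJ+N$ in the equation of $H$ expresses $\varepsilon_H$ as a nonzero multiple of $N$ plus a combination of $\mathbf L\setminus\{K\}$. So $\langle\varepsilon_H,N\rangle\ne0$. Thus $\varepsilon_H$ occurs in $N$, and it is Gaussian by Cramér's theorem.

Insert the structural equation of $K$ into those of its latent children $H$. Their disturbances become $\varepsilon_H+b_{HK}\varepsilon_K$. These are jointly Gaussian, linearly independent, and independent of the remaining latent noises. Each is a linear function of $H$ and its retained predecessors. Regressing each disturbance on the earlier ones therefore gives an acyclic system for $\mathbf L\setminus\{K\}$ with independent admissible noise.

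In both constructions, the edges into all other measured variables are unchanged. So Assumptions 1 and 2(i) hold, and the cluster pairs and the other types are the same. The law of $\mathbf X$ is also the same. This gives Assumption 2(ii) and, by Proposition 1(a), connectedness. ∎

### B.4. Proof of Theorem 1

Consider all models with admissible noise and the given law. They have the same blocks. Let $\mathcal U$ be the set of blocks whose type is not the same in all of them.

In each of these models, every member of $\mathcal U$ is ambiguous by Proposition 2. Conversely, every ambiguous pair belongs to $\mathcal U$ by Proposition 3. So $|\mathcal U|=q$, and the members of $\mathcal U$ remain ambiguous after any change of type. Repeated use of Proposition 3 realizes all $2^q$ choices. The pure measurement model is the family of pure blocks, so different choices give different pure measurement models. ∎

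## Appendix C. Proofs for Section 4

Write $I(U)$ for the interior of the support of $U$. In S1 and S2, every nonzero linear form has an admissible law. For independent admissible $T$ and $\eta$, we have $I(T+\eta)=I(T)+I(\eta)$.

One-to-one Borel maps have Borel images and Borel inverses. Hence $X_W$ and $(h_w(X_w))_{w\in W}$ generate the same $\sigma$-field, up to null sets. By (2), a conditional moment identity among measured variables holds in $M'$ exactly when it holds in $M$ with $X'_i$ read as $h_i(X_i)$. We use this in both directions.

In S1, $h_i$ is monotone and carries one regular law to another. It therefore agrees almost surely with $F_i'^{-1}\circ F_i$ or $F_i'^{-1}\circ(1-F_i)$, where $F_i$ and $F'_i$ are the distribution functions. We use this version, which is a homeomorphism from $I(X_i)$ to $I(X'_i)$. In S2, $h_i$ is defined Lebesgue almost everywhere.

We also use an elementary identity. If each of $\xi,\zeta$ is independent of $(Z,R)$, then
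$$\mathbb E\big[\,\mathbb E(e^{\mathrm i\zeta})\,e^{\mathrm i(Z+\xi)}-\mathbb E(e^{\mathrm i\xi})\,e^{\mathrm i(Z+\zeta)}\ \big|\ R\,\big]=0 . \tag{6}$$

### C.1. Two lemmas

**Lemma 2 (Deconvolution).** Let $F$ be bounded, let $Z$ be a random vector, and let $C$ be an invertible matrix. Let $\xi$ have independent regular coordinates and be independent of $(F,Z)$. If $\mathbb E[F\mid CZ+\xi]=0$, then $\mathbb E[F\mid Z]=0$.

*Proof.* We have $\mathbb E[Fe^{\mathrm iu^\top CZ}]\,\phi_\xi(u)=0$ for all $u$. The second factor is nonzero on a dense set and the first is continuous. So the first vanishes identically, and uniqueness of Fourier transforms gives the claim. ∎

The next lemma is a smoothness-free form of the identification of transformation models [25]. Its S2 case is close to Torgersen's comparison of translation experiments [26].

**Lemma 3 (Translation families).** Let $T$ and $\eta$ be independent and admissible. In S1, let $h$ be continuous and strictly monotone on $I(T+\eta)$. In S2, let $h$ be Borel and one-to-one on a set of full Lebesgue measure. For $t\in I(T)$, let $\mu_t$ be the law of $h(t+\eta)$.

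(a) The map $t\mapsto\mu_t$ is weakly continuous and one-to-one.

(b) If all $\mu_t$ are translates of one law, then $h$ is affine.

*Proof in S1.* We may take $h$ increasing. Continuity follows from dominated convergence. The function $t\mapsto\mathbb E\arctan h(t+\eta)$ is strictly increasing, which completes (a).

The quantile function $Q$ of $\eta$ is a homeomorphism from $(0,1)$ to $I(\eta)$, and the quantile function of $\mu_t$ is $h(t+Q(\cdot))$. Under the hypothesis of (b), it follows that
$$h(t+x)=m(t)+k(x)\quad\text{on }I(T)\times I(\eta)$$
for some functions $m$ and $k$. Fix such a point $(t,x)$. For $z$ near $t+x$ and small $\delta$,
$$h(z+\delta)-h(z)=m(t+\delta)-m(t)=h(z)-h(z-\delta).$$
Since $h$ is continuous, it is locally affine. It is therefore affine on the interval $I(T+\eta)$.

*Proof in S2.* Let $d(\delta)$ be the total variation distance between the laws of $\eta$ and $\eta+\delta$. It is continuous and vanishes only at $0$. Since $h$ is one-to-one, $d(\delta)$ is also the distance between $\mu_t$ and $\mu_{t+\delta}$. This gives (a).

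For (b), let $\mu_t$ be $\mu_0$ shifted by $m(t)$. By (a), $m$ is continuous and one-to-one, with $m(0)=0$. Let $\tilde d(u)$ be the distance between $\mu_0$ and its shift by $u$. Then
$$\tilde d\big(m(t+\delta)-m(t)\big)=d(\delta).$$

Only countably many level sets of $\tilde d$ contain an interval, while $d$ takes uncountably many values near $0$. So there are nonzero $\delta_n\to0$ whose corresponding level sets contain no interval. For each of them, the continuous function $t\mapsto m(t+\delta_n)-m(t)$ is constant. Approximating any $u$ by multiples of $\delta_n$ gives $m(t+u)=m(t)+m(u)$. Hence $m$ is linear, and after rescaling $h$ we may take $m(t)=t$.

Integrating over $t$ now shows that $h$ carries Lebesgue measure to Lebesgue measure. Let $g$ be the density of $\eta$. Then $\mu_t$ has density $g(h^{-1}(y)-t)$. It also has density $\tilde g(y-t)$, where $\tilde g$ is the density of $\mu_0$. By Fubini's theorem, for almost every $y$, the function $\tilde g$ is the translate of $g$ by $y-h^{-1}(y)$. Distinct translates of a probability density differ, so $y-h^{-1}(y)$ is almost everywhere constant. ∎

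### C.2. Proof of Proposition 4

**Step 1: conditioning on $K$.** Let $L_1,\dots,L_j=K$ be the start of the causal order. Choose from $W$ one pure child of each of $L_1,\dots,L_{j-1}$, and one variable in which $\varepsilon_K$ occurs. These $j$ variables equal an invertible triangular matrix times $(L_1,\dots,L_j)$, plus a vector independent of $(L_1,\dots,L_j)$. The coordinates of that vector are regular. They are independent, because the noise of a pure child occurs nowhere else. By Lemma 2, for bounded $u$,
$$\mathbb E[u(K)\mid X_W]=0\quad\Longrightarrow\quad u(K)=0\ \text{almost surely}. \tag{7}$$

Put $U=X'_a/c_a$ and $V=X'_b/c_b$, and let $\phi(s,t)$ be the characteristic function of $(\xi,\zeta)$. It is a finite product of regular characteristic functions evaluated at linear functions of $(s,t)$. So $\phi$ is nonzero on a dense subset of $\mathbb R^2$, and $\phi(\cdot,0)$ is nonzero on a dense subset of $\mathbb R$. Identity (6) in $M'$ gives
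$$\mathbb E\big[\phi(s+t,0)\,e^{\mathrm isU+\mathrm itV}-\phi(s,t)\,e^{\mathrm i(s+t)U}\ \big|\ X'_W\big]=0 .$$

Transfer this identity to $M$, where $(\varepsilon_a,\varepsilon_b)$ is independent of $(K,X_W)$. Let $\alpha_l$ and $\beta_l$ be the characteristic functions of $h_a(\lambda_al+\varepsilon_a)/c_a$ and $h_b(\lambda_bl+\varepsilon_b)/c_b$. Integrate out $(\varepsilon_a,\varepsilon_b)$, and then apply (7) and Lemma 3(a). For all $l\in I(K)$ and all $s,t$, we obtain
$$\phi(s+t,0)\,\alpha_l(s)\beta_l(t)=\phi(s,t)\,\alpha_l(s+t). \tag{8}$$

**Step 2: solving (8).** Suppose that $\alpha_l$ vanished on an interval. Then $\phi(s,t)\alpha_l(s+t)=0$ for all $s$ in that interval and all $t$. This forces $\alpha_l\equiv0$, which is impossible. So each $\alpha_l$ is nonzero on a dense set.

Fix $k,l\in I(K)$. Cross-multiply the two instances of (8), and cancel $\phi(s+t,0)$ by density and continuity. This gives
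$$\alpha_l(s)\beta_l(t)\alpha_k(s+t)=\alpha_k(s)\beta_k(t)\alpha_l(s+t). \tag{9}$$

Near $0$, the ratios $r=\alpha_l/\alpha_k$ and $\tilde r=\beta_l/\beta_k$ are continuous and satisfy $r(s)\tilde r(t)=r(s+t)$. Also $r(0)=1$ and $r(-t)=\overline{r(t)}$. Hence $r(t)=\tilde r(t)=e^{\mathrm imt}$ for some real $m$ and all $|t|<\delta$, with $\delta>0$.

Let $D=\{\alpha_k\ne0\}$. By (9), $r(s+t)=r(s)e^{\mathrm imt}$ whenever $s,s+t\in D$ and $|t|<\delta$. Since $D$ is dense, every point of $D$ can be reached from $0$ by such steps. Thus $\alpha_l(s)=e^{\mathrm ims}\alpha_k(s)$ for all $s$. Setting $s=0$ in (9) gives the same relation for $\beta_l$ and $\beta_k$.

Both families therefore consist of translates, and Lemma 3(b) applies. ∎

### C.3. Proof of Proposition 5

Put $R=\sum_{x\in A}c_xX'_x$. By (6),
$$\mathbb E\big[\phi_\zeta(s)e^{\mathrm isX'_i}-\phi_\xi(s)e^{\mathrm isR}\ \big|\ X'_{W_0}\big]=0 .$$

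Transfer this identity to $M$. There, $X_{W_0}$ is an invertible diagonal matrix times $\mathbf L^*$, plus noise terms that occur in none of $X_i$, $X_A$ and $\mathbf L^*$. By Lemma 2, we may condition on $\mathbf L^*$ instead.

The maps $h_x$, $x\in A$, are affine. So in $M$ we have $R=v^\top\mathbf L^*+\omega$, with $\omega$ independent of $\mathbf L^*$. Let $\hat\mu_t$ be the characteristic function of $h_i(t+\rho_i)$. The set $O=I(\mathbf L^*)$ is an invertible linear image of a product of open intervals, and $n_i^\top O=I(n_i^\top\mathbf L^*)$. By continuity, for every $l\in O$,
$$\phi_\zeta(s)\,\hat\mu_{n_i^\top l}(s)=\phi_\xi(s)\phi_\omega(s)\,e^{\mathrm isv^\top l}.$$

Since $\phi_\zeta$ is nonzero on a dense set, $\hat\mu_{n_i^\top l}(s)e^{-\mathrm isv^\top l}$ does not depend on $l$. Lemma 3(b) shows that $h_i$ is affine. ∎

### C.4. Proof of Theorem 2

Let $L'_1,\dots,L'_k$ be a causal order of the latent variables of $M'$. Fix two pure children $a_j,b_j$ of each $L'_j$.

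**Claim.** For every $j$, the maps $h_{a_j}$ and $h_{b_j}$ are affine, and $\{a_j,b_j\}$ is a cluster pair in $M$.

The second assertion follows from the first. Indeed, in $M'$ a nontrivial combination of the pair is independent of the rest. If both maps are affine, the same holds in $M$, and Assumption 2(ii) applies.

We record one consequence of the Claim for an index $j$:

> (∗) If $a_j$ is a pure child in $M$, then $b_j$ is a pure child of the same latent variable in $M$.

We prove the Claim by induction. Assume it for all indices below $j$, and write $\{a,b\}=\{a_j,b_j\}$.

**Case 1: in $M$, both $a$ and $b$ are pure children of a latent variable $K$ that has a third child.**

Take the earliest child of $K$ other than $a$ and $b$. The only directed path from $K$ to it is the edge, so $\varepsilon_K$ occurs in it. If this child is latent, $\varepsilon_K$ also occurs in its pure children. Thus $\varepsilon_K$ occurs in a measured variable outside $\{a,b\}$.

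Apply Proposition 4, with $W$ the set of all other measured variables and $Z=L'_j$.

**Case 2: Case 1 does not hold.**

If $a$ and $b$ are pure children of one latent variable $K$ in $M$, put $\mathbf L^*=\mathbf L\setminus\{K\}$. Here $K$ has no other child, so it has a parent by connectedness and $p\ge3$. Otherwise put $\mathbf L^*=\mathbf L$.

In both situations, $\mathbf L^*$ is closed under parents, and $n_a,n_b\ne0$ in (3). Every member of $\mathbf L^*$ has a pure child outside $\{a,b\}$.

Let $W$ consist of the pure children of $M$ outside $\{a,b\}$, together with $a_r,b_r$ for $r<j$. By the induction hypothesis, each member of $W$ lies in a singleton or pair that is disjoint from $\{a,b\}$ and has no outside measured neighbor in $M$. Consequently, in $M$,
$$(\rho_a,\rho_b)\ \text{is independent of}\ (\mathbf L^*,X_W). \tag{10}$$

*Case 2a: in $M'$, the noise of $L'_j$ occurs in some member of $W$.*

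We first show that $n_a$ and $n_b$ are proportional. Let $\lambda'_a,\lambda'_b$ be the loadings in $M'$, and write
$$U=X'_a/\lambda'_a=L'_j+\xi,\qquad V=X'_b/\lambda'_b=L'_j+\zeta .$$
By (6),
$$\mathbb E\big[\phi_\zeta(s)e^{\mathrm isU}-\phi_\xi(s)e^{\mathrm isV}\ \big|\ X'_W\big]=0 .$$
Transfer this to $M$. Apply Lemma 2 using one pure child in $W$ of each member of $\mathbf L^*$. With Lemma 3(a), we get
$$\phi_\zeta(s)\,\alpha_{n_a^\top l}(s)=\phi_\xi(s)\,\beta_{n_b^\top l}(s)\qquad\text{for all }l\in I(\mathbf L^*).$$
Here $\alpha_t$ and $\beta_t$ are the characteristic functions of $h_a(t+\rho_a)/\lambda'_a$ and $h_b(t+\rho_b)/\lambda'_b$.

If $n_a$ and $n_b$ were not proportional, we could change $n_a^\top l$ while fixing $n_b^\top l$. Then $\alpha_t$ would be the same for two values of $t$, contrary to Lemma 3(a).

So the two vectors are proportional. Apply Proposition 4 with the roles of $M$ and $M'$ exchanged. Its first condition holds for $L'_j$, by the choice of $W$ and the hypothesis of this subcase. Its second condition holds with $Z=n_a^\top\mathbf L^*$, by (10). Thus $h_a^{-1}$ and $h_b^{-1}$ are affine.

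*Case 2b: in $M'$, the noise of $L'_j$ occurs in no member of $W$.*

Put $A=\{a_r:r<j\}$. Choose one pure child outside $\{a,b\}$ for each member of $\mathbf L^*$. Whenever the choice is some $a_r\in A$, replace it by $b_r$, as (∗) permits. This gives a set $W_0\subseteq W\setminus A$.

In $M'$, write $X'_a=Z+\xi$, where
$$\xi=\lambda'_a\varepsilon'_{L'_j}+\varepsilon'_a$$
and $Z$ is a combination of $L'_1,\dots,L'_{j-1}$. A suitable combination of the variables in $A$ equals $Z+\zeta$, where $\zeta$ is a linear form in their own noise terms. No noise term of $\xi$ or $\zeta$ occurs in $Z$ or in $X'_{W_0}$.

Proposition 5 shows that $h_a$ is affine. The same argument applies to $b$. This proves the Claim.

**The remaining variables.** Fix also two pure children of each latent variable of $M$. By symmetry, their maps are affine, and each such pair is a cluster pair in $M'$. Let $i$ belong to none of the pairs fixed in either model.

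Take $\mathbf L^*=\mathbf L$ and $A=\{a_1,\dots,a_k\}$. Form $W_0$ from one member of each fixed pair of $M$, replacing any $a_r$ by $b_r$ according to (∗).

In $M'$, put $Z=m_i'^\top\mathbf L'$ and $\xi=\eta'_i$. Every member of $W_0$ lies in a cluster pair of $M'$ that does not contain $i$. So $\xi$ is independent of $(Z,X'_{W_0})$. As before, a combination of the variables in $A$ equals $Z+\zeta$, with $\zeta$ independent of $(Z,X'_{W_0})$. Since $m_i\ne0$, Proposition 5 shows that $h_i$ is affine. ∎

### C.5. Proof of Theorem 3

In S0, this is Theorem 1. In S1 and S2, Theorem 2 lets us shift and rescale the measured variables of any equivalent model so that the two laws of $\mathbf X$ agree. This changes neither its graph nor the admissibility of its noise. Conversely, models with the same law of $\mathbf X$ are equivalent, using the same maps. Theorem 1 now gives the candidates. ∎

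### C.6. Proof of Corollary 1

As above, we may assume that $M$ and $M'$ have the same law of $\mathbf X$. By the first part of Proposition 2, their blocks have the same types. So they have the same pure measurement model and the same number of noise terms.

In either model, write $\mathbf X=A\varepsilon$. The columns of $A$ are nonzero. They are also pairwise non-proportional: if $U$ precedes $V$, then $\varepsilon_U$ occurs without $\varepsilon_V$ in $U$ itself when $U$ is measured, and in a pure child of $U$ other than $V$ when $U$ is latent. By the column theorem and the equal numbers of columns, $A$ and $A'$ agree up to permuting and rescaling columns.

Write the full system as $\mathbf V=B\mathbf V+\varepsilon$. Up to a factor, the row of a latent variable in $(I-B)^{-1}$ is the row of a pure child with that child's own noise entry set to zero. This entry lies in the unique column of $A$ supported on that child alone. Thus $I-B'$ is obtained from $I-B$ by rescaling rows and columns and permuting rows.

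As in LiNGAM [27], acyclicity implies that only the identity permutation leaves the diagonal nonzero. So $B$ and $B'$ have the same support. ∎

## Appendix D. Proof of Proposition 6

Let $\varepsilon_i+1$ be exponential with rate $2^i$. First take $X_i=L+\varepsilon_i$, where $L$ has a positive density $\pi$ on $[0,1]$. For $S\subseteq\{1,\dots,p\}$,
$$\mathbb P(X_i>0\text{ for all }i\in S)=\int_0^1g_S(l)\pi(l)\,dl,\qquad g_S(l)=\exp\Big\{-(1-l)\sum_{i\in S}2^i\Big\}.$$
These numbers determine the binary law.

The functions $g_S$, including $g_\varnothing=1$, are linearly independent, so their Gram matrix is invertible. Hence every binary law close enough to the one given by $\pi=1$ is attained by a positive probability density of the form $\pi=1+\sum_Sc_Sg_S$.

Now let $L_1,U_2,U_3,\dots$ be independent and uniform on $[0,1]$, and put $L_j=L_1+\delta U_j$ for $j\ge2$. Set $X_i=L_j+\varepsilon_i$ for $i$ in the $j$th set of the partition. As $\delta\to0$, the binary law tends to the one given by $\pi=1$. For small $\delta>0$, it is therefore also the binary law of a model with one latent variable.

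All noise laws are regular and non-Gaussian, and Assumptions 1 and 2(i) are clear. For Assumption 2(ii), take two children of different latent variables. Any nontrivial combination of them contains a latent noise term, and this term also occurs in another measured variable. By the Darmois–Skitovich theorem, the combination is not independent of the rest. ∎
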